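# A failure of boosting on samplable distributions and its implications for weak learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boosting turns a learner that beats random guessing on every distribution into one with arbitrarily small error. Freund asked how far the requirement of "every distribution" can be relaxed. Our main result is that it cannot be relaxed to "every efficiently samplable distribution". We assume the subexponential hardness of learning with errors and a standard derandomization hypothesis. We then construct a class of polynomial-size circuits that can be learned to any constant error in polynomial time on all samplable distributions, although reaching error $1/(3n)$ on them takes time $2^{n^{\Omega(1)}}$. A second class is weakly learnable on all samplable distributions but cannot be learned to error $0.49$.

When only examples are counted, far fewer distributions suffice: the weak learner need only succeed on the region where two concepts disagree. We also give an exact threshold for the families of distributions that are closed under mixtures.

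## 1 INTRODUCTION

In Valiant's PAC model [Val84], a learner sees random examples labeled by an unknown concept from a known class. It must approximate the concept to within any requested error $\epsilon$. A weak learner [KV89] need only reach error $1/2-\gamma$, for an inverse polynomial advantage $\gamma$. Schapire [Sch90] proved that the two requirements are equivalent in polynomial time. Freund [Fre92] gave a reduction with $O(\gamma^{-2}\log(1/\epsilon))$ stages and running time nearly linear in $1/\epsilon$.

Both reductions filter the examples, so both assume that the weak learner succeeds on every distribution. Freund closes by asking how far this assumption can be weakened, and on which families of distributions weak learning is enough for strong learning.

The best known answer is that smooth distributions are enough. These have bounded density with respect to the target distribution [Imp95, Ser03, BHKT24]. Most of them cannot be generated by any efficient process. It is natural to require the weak learner to succeed only on distributions that can be. This is the samplable PAC model [BFKL93, BKL+25], which we now define.

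A concept class is a sequence $\mathbf C=(\mathbf C_n)$ of sets of Boolean functions computed by circuits of size $\mathrm{poly}(n)$. A distribution is *$s$-samplable* if it is the output of a circuit of size $s$ on uniform random bits. This circuit may depend on the target concept. A learner receives $n$, $s$ and examples, and outputs a circuit. It *has error $\epsilon$ on samplable distributions* if its expected error is at most $\epsilon$ for all large $n$, all $c\in\mathbf C_n$, all $s$ and all $s$-samplable distributions. Weak learning means error $1/2-1/\mathrm{poly}(n)$ in time $\mathrm{poly}(n,s)$. Strong learning means any error $\epsilon$ in time $\mathrm{poly}(n,s,1/\epsilon)$.

Filtering is efficient, so one might expect boosting to work in this model. However, the sampler of each stage contains the earlier hypotheses, and these may be polynomially larger than the samplers they were trained on. Each stage can therefore raise the running time to a constant power. We show that no learning algorithm can avoid this loss.

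*Under the assumptions of Section 2, weak and strong learning on samplable distributions are not equivalent:*

- *one class is learnable in polynomial time to every constant error, but requires time $2^{n^{\Omega(1)}}$ for error $1/(3n)$;*
- *another is learnable in polynomial time with advantage $\Omega(1/\log n)$, but requires time $2^{n^{\Omega(1)}}$ for error $0.49$.*

To our knowledge no such separation was known, even relative to an oracle. The closest work is that of Blanc, Koch, Lange, Strassle and Tan [BKL+25], who separate samplable learning from distribution-free learning. Their computational separation holds relative to a random oracle. They put the hard examples in a set that efficient samplers almost miss, so their classes are strongly learnable on samplable distributions. We need hard examples that are easy to sample but impossible to concentrate on. A related growth of complexity in boosting-like constructions is studied in [TTV09].

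The hard examples cannot be concealed by a secret, because the sampler may know every secret. We conceal them by circuit size. We build regions of rapidly growing complexity such that no small sampler of high entropy can avoid a sufficiently complex region. The learner is allowed to decrypt labels inside these regions and nowhere else. The concept is too small to recognize the regions, and we overcome this by attribute-based encryption with short keys.

Sections 6 and 7 give unconditional answers to Freund's question when running time is ignored.

## 2 THE CONCEPT CLASS

A *$\Sigma_i$-circuit* may use gates for a fixed $\Sigma_i^p$-complete language. A $\Sigma_0$-circuit is an ordinary circuit. Our first assumption is of the kind used by Trevisan and Vadhan [TV00] to extract randomness from samplable distributions.

**Assumption (H).** Some language in $\mathrm{DTIME}(2^{O(n)})$ requires $\Sigma_3$-circuits of size $2^{\Omega(n)}$ on all large input lengths.

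Call a scheme with security parameter $\kappa$ *secure* if circuits of size $2^{\kappa^{\delta_0}}$ have advantage at most $2^{-\kappa^{\delta_0}}$ against it. Here $0<\delta_0<1$ is fixed.

**Assumption (C).** The following secure schemes exist.

1. A pseudorandom function $F_k:\{0,1\}^{n^2}\to\{0,1\}$ with an $n$-bit key, and a commitment scheme for $k$, both with security parameter $n$ [GGM86, Nao91]. The commitment is perfectly binding, except with probability $2^{-n}$ over its public string. The committed value can be found in time $2^{O(n)}$.
2. A multi-theorem non-interactive zero-knowledge proof system for NP with perfect completeness [PS19, FLS99]. Except with probability $2^{-n}$ over the reference string, no false statement of the relevant length has an accepted proof.
3. Attribute-based encryption with short keys [BGG+14]. A public key $mpk$ lets one encrypt a bit under an *attribute* $u$. The master secret yields a key $sk_f$ for any circuit $f$ of a prescribed depth. This key always decrypts correctly when $f(u)=1$. For $u$ fixed in advance, encryptions under $u$ are secure against the holder of keys for circuits with $f(u)=0$. Key lengths and encryption time are polynomial in the security parameter, $|u|$ and the depth, and *do not depend on the size of $f$*. Decryption takes $f$ as an additional input and runs in polynomial time.

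The cited constructions provide these schemes if learning with errors, with subexponential modulus-to-noise ratio, is subexponentially hard. Decryption errors are removed by truncating the noise.

**The regions.** An *$s$-source* is the distribution of $\sigma(r)$ for $r$ uniform on a nonempty set $R$, where both $\sigma$ and membership in $R$ are computed by $\Sigma_1$-circuits of size $s$.

Fix a polynomial-time computable rational $\theta=\theta(n)\in[1/n,1/2]$, and let $K\ge4$ be the constant of Lemma 3 below. Put
$$\ell=n^2,\qquad s_1=n^2,\qquad s_{j+1}=s_j^K .$$
Let $J$ be least with $s_J\ge2^n$. For large $n$ we have $J\le\log n$ and $s_J\le2^{Kn}$; here $\log$ is to base 2.

In Section 4 we construct circuits $f_1,\dots,f_J$ on $\{0,1\}^\ell$ with three properties.

- **(R1)** The circuit $f_j$ has depth $\mathrm{poly}(n)$ and can be built deterministically in time $\mathrm{poly}(s_j)$.
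- **(R2)** The set $B=\{u:f_1(u)=\dots=f_J(u)=0\}$ has density at least $(1-\theta)^J$.
- **(R3)** If $X$ is an $s_j$-source in which no value has probability above $s_j^{-K}$, then $\Pr[f_j(X)=1]\ge\theta/50$.

**The concepts.** Give the proof system and the encryption scheme a polynomial security parameter large enough to resist circuits of size $2^{n^2}$. Choose a key $k$. Let $pk$ consist of a commitment to $k$ with its public string, a reference string, $mpk$, and the keys $sk_{f_1},\dots,sk_{f_J}$. The string $pk$ has polynomial length, although the circuits $f_j$ have total size $2^{O(n)}$. Call $pk$ *sound* if the commitment is binding and no false statement has a proof.

An example $x=(pk',u,e,\pi)$ is *valid* if $pk'=pk$ and $\pi$ is an accepted proof of the following statement:

> For some key $k'$ to which the commitment opens, $e$ is an encryption of $F_{k'}(u)$ under the attribute $u$.

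Define
$$c_{pk}(x)=\begin{cases}F_k(u)&\text{if $x$ is valid,}\\0&\text{otherwise.}\end{cases}$$
The class $\mathbf C_n$ consists of the concepts $c_{pk}$ for all sound $pk$ that this procedure can generate. They have circuits of size $\mathrm{poly}(n)$. Putting the public key in the examples goes back to [KV89]. Bun and Zhandry [BZ16] use commitments and proofs in a similar way to exclude malformed ciphertexts.

The hard distribution $D_{pk}$ chooses $u$ uniformly and generates $e$ and $\pi$ honestly. A circuit of size $\mathrm{poly}(n)$ containing $k$ and the opening of the commitment samples it.

**The weak learner.** Let $c_0$ be a sufficiently large constant. Given $n$ and $s$, the learner finds the least $j$ with $s_j\ge(sn)^{c_0}$ and draws $M=s_j^{K+2}$ examples. If none is positive, it outputs the constant 0. Otherwise it reads $pk$ from a positive example.

If $j>J$, it recovers $k$ by exhaustive search and outputs $c_{pk}$. If $j\le J$, it builds $f_j$ and tosses one fair coin. Its hypothesis applies the first of the following rules that fits $x$.

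1. If $x$ is not valid, predict 0.
2. If $u$ occurred in a valid training example, repeat that example's label.
3. If $f_j(u)=1$, decrypt $e$.
4. Predict the outcome of the coin.

## 3 LEARNABILITY OF THE CLASS

**Theorem 1** *Assume (H) and (C). There is a $\delta>0$ such that the class above has the following properties.*

*(a) The weak learner runs in time $\mathrm{poly}(n,s)$ and has error at most $1/2-\theta/200$ on samplable distributions.*

*(b) For all large $n$ and every randomized learning circuit of size $2^{n^\delta}$, there is a concept $c_{pk}\in\mathbf C_n$ on which its expected error under $D_{pk}$ is at least*
$$\tfrac12(1-\theta)^{\log n}-n^{-2}.$$

**Corollary 2** *Assume (H) and (C). On samplable distributions:*

*(i) some class is learnable in polynomial time to every constant error, but not to error $1/(3n)$ by circuits of size $2^{n^\delta}$;*

*(ii) some class is learnable in polynomial time with advantage $\Omega(1/\log n)$, but not to error $0.49$ by circuits of size $2^{n^\delta}$.*

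For (i), take $\theta=1/2$ and apply Proposition 4 below with constant $\epsilon$. For (ii), take $\theta=1/(100\lceil\log n\rceil)$.

The upper bound uses one uniform algorithm for all sampler sizes. The lower bound covers all non-uniform learners, including those that do not use the weak learner, and needs samplers of only one fixed polynomial size. The separation therefore also holds if a different learner is allowed for each polynomial bound on the sampler.

## 4 PROOF OF THE THEOREM

We use three published results.

*Approximate counting* [Sto83, JVV86]. For every $\Sigma_i$-circuit $\varphi(z,r)$ of size $s$, some $\Sigma_{i+1}$-circuit of size $\mathrm{poly}(s)$ approximates $|\{r:\varphi(z,r)=1\}|$ within a factor $1.04$ for every $z$.

*Pseudorandom lists* [IW97, KvM02]. Under (H), one can compute in time $\mathrm{poly}(S)$ a list of $S$-bit strings that fools every $\Sigma_3$-circuit of size $S$ to within $1/S$. The length of the list is a power of two.

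*Non-malleable extractors* [Li23]. There is a constant $C$ with the following property. Suppose $C\log(\ell/\eta)\le\ell$ and $t\le\log(1/\eta)$. Then there is a polynomial-time function
$$E:\{0,1\}^\ell\times\{0,1\}^d\to\{0,1\}^t,\qquad \log(1/\eta)\le d\le C\log(\ell/\eta),$$
such that every $X$ of min-entropy at least $C\log(\ell/\eta)$ satisfies $\mathbb E_y\Delta(y)\le\eta$. Here
$$\Delta(y)=\max_{y'\ne y}\mathrm{TV}\big((E(X,y),E(X,y')),\ (U_t,E(X,y'))\big),$$
and $U_t$ is uniform and independent of $X$. This is the usual definition, applied to the tampering function that chooses the worst $y'$ for each $y$.

Running a non-malleable extractor on a short list of seeds is an idea of Chattopadhyay and Zuckerman [CZ19]. Oh and Shaltiel [OS25] carried it over to samplable sources. The next lemma is the form we need.

**Lemma 3** *Under (H) there is a constant $K\ge4$ with the following property. Let $\ell$ be large, $K\log s\le\ell\le s$, and $1/s\le\theta\le1/2$. In time $s^{K-1}$ one can compute a number $p$ and circuits $g_1,\dots,g_L$ on $\{0,1\}^\ell$, each of size $\mathrm{poly}(\ell)$, with $L$ even and $\theta/8<pL\le\theta/4$.*

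*For every $s$-source $X$ in which no value has probability above $s^{-K}$, there is a set $I(X)$ of at least $3L/4$ indices such that all distinct $a,b\in I(X)$ satisfy*
$$p/2\le\Pr[g_a(X)=1]\le2p,\qquad \Pr[g_a(X)=g_b(X)=1]\le4p^2. \tag{1}$$

**Proof:** Let $S=s^{c_1}$ for an absolute constant $c_1$ fixed below, and let $z_1,\dots,z_L$ be the pseudorandom list for size $S$. Choose $p=2^{-t}$ in the required range and put $\eta=p^2/(100L)$.

Since $1/\eta=s^{O(c_1)}$, we can choose $K$, depending on $c_1$, so that $C\log(\ell/\eta)\le K\log s$ and the construction takes time at most $s^{K-1}$. The extractor then applies to $X$, and $d,t\le\ell$.

Truncate each $z_a$ to $d-\log L$ bits and set $y_a=(a,z_a)$. These seeds are distinct. Define $g_a(u)=1$ if and only if $E(u,y_a)=0^t$.

Fix $X$ and write
$$q(y)=\Pr[E(X,y)=0^t],\qquad q(y,y')=\Pr[E(X,y)=E(X,y')=0^t].$$
Call $y$ *good* if $\Delta(y)\le p^2/10$. By Markov's inequality, at most a $1/(10L)$ fraction of the seeds are not good. Hence at least $9/10$ of the strings $z$ have the property that $(a,z)$ is good for every $a$. A good seed satisfies
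$$|q(y)-p|\le p^2/10,\qquad q(y,y')\le p\,q(y')+p^2/10\quad\text{for all }y'\neq y. \tag{2}$$

Both probabilities are ratios of counts of inputs accepted by $\Sigma_1$-circuits. Thus $\Sigma_2$-circuits of size $\mathrm{poly}(s)$ compute approximations $\tilde q$ to them within a factor $1.1$. Say that $y$ *passes* if
$$0.6p\le\tilde q(y)\le1.5p,\qquad \tilde q(y,y')\le1.5p\,\tilde q(y')+p^2/2\quad\text{for all }y'\neq y.$$
By (2), every good seed passes. A seed that passes has $p/2\le q(y)\le2p$. Two distinct seeds that pass have
$$q(y,y')\le1.1\,(2.25+0.5)\,p^2\le4p^2 .$$

A $\Sigma_3$-circuit can test, given $z$, whether $(a,z)$ passes for every $a$. Since $d,t\le s$, its size is bounded by a polynomial in $s$ that does not depend on $c_1$. Choose $c_1$ so that this size is at most $S$.

The test accepts at least $9/10$ of all strings, so it accepts at least $3/4$ of the $z_a$. Let $I(X)$ be the set of their indices. ∎

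**Construction of the regions.** Let $B_0=\{0,1\}^\ell$, and let $B_j$ be the set on which $f_1,\dots,f_j$ vanish. We maintain that $B_j$ has density at least $(1-\theta)^j\ge1/n$ and a circuit of size at most $s_{j+1}$.

Apply Lemma 3 with $s=s_j$. The uniform distribution $U$ on $B_{j-1}$ is an $s_j$-source. Its values have probability at most $n2^{-n^2}\le s_j^{-K}$.

Use a pseudorandom list for size $\mathrm{poly}(s_j)$ to estimate the densities of $B_{j-1}$ and of each $B_{j-1}\cap g_a^{-1}(1)$ to within $p/(10n)$. This gives deterministic estimates of $\Pr[g_a(U)=1]$ to within $p$. Keep the indices whose estimate is at most $3p$, and let $f_j$ be the OR of the kept $g_a$.

Property (R1) and the bound on the circuit for $B_j$ follow from the size bounds in the lemma. Each kept circuit accepts at most a $4p$ fraction of $B_{j-1}$, and $4pL\le\theta$. This gives the density bound and (R2).

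Every index in $I(U)$ is kept. So, for any $X$ as in (R3), at least $L/2$ kept indices lie in $I(X)$. Take exactly $r=L/2$ of them. Then $\theta/16<rp\le1/16$, and inclusion–exclusion with (1) gives
$$\Pr[f_j(X)=1]\ \ge\ \frac{rp}2-2r^2p^2\ \ge\ \frac{3\theta}{128}\ >\ \frac\theta{50}.$$
This proves (R3).

**Proof of part (a).** By the choice of $j$, we have $s_j=\mathrm{poly}(n,s)$. If $j>J$, then $2^n<(sn)^{c_0}$, so exhaustive search also takes polynomial time.

Let $Q$ be $s$-samplable, and let $q_+$ be its probability of a positive example. Runs that see no positive example contribute $q_+(1-q_+)^M\le1/M$ to the expected error. If $j>J$ there is no other error, so assume $j\le J$.

Since $pk$ is sound, every valid example contains an encryption of its own label. The first three prediction rules therefore never err.

Let $w(u)$ be the probability under $Q$ of a valid example with attribute $u$, and put $\tau=s_j^{-K}/2$. Approximate counting gives a $\Sigma_1$-circuit of size $\mathrm{poly}(n,s)$ that accepts every $u$ with $w(u)\le\tau/2$ and rejects every $u$ with $w(u)>\tau$. Call the accepted attributes *light*. This circuit is used only in the analysis. We claim that
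$$Q\{x\text{ is valid},\ u\text{ is light},\ f_j(u)=0\}\le1-\theta/50. \tag{3}$$

This is clear if the valid examples with light attributes have total probability below $1/2$. Otherwise, condition on drawing such an example. Its attribute is then an $s_j$-source, provided $c_0$ is large enough, and no value has probability above $2\tau=s_j^{-K}$. Now (R3) gives (3).

An attribute that is not light is missing from the valid training examples with probability at most $e^{-M\tau/2}$. The expected error is therefore at most
$$\frac12\Big(1-\frac\theta{50}\Big)+e^{-M\tau/2}+\frac1M\ \le\ \frac12-\frac\theta{200}$$
for large $n$.

**Proof of part (b).** Put $\delta=\delta_0/2$. The learner, followed by the evaluation of its hypothesis on a test example, is a circuit of size $2^{O(n^\delta)}$.

Generate $pk$ at random, and condition the test example on having a fixed attribute $u^*\in B$. We follow the probability that the prediction equals the value of the labeling function at $u^*$ through four changes to the experiment.

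1. Replace the reference string and all the proofs by simulated ones. The opening of the commitment is no longer used.
2. Replace the commitment by a commitment to $0^n$. The key $k$ is now used only to evaluate $F_k$.
3. Replace $F_k$ by a random function.
4. Replace the ciphertext in the test example by an encryption of 0.

In the first three steps, $mpk$ and the keys $sk_{f_j}$ are independent of $k$ and of the setup of the other two schemes. By averaging, they can be fixed and built into the distinguisher, which then has size $2^{O(n^\delta)}$. Zero knowledge, hiding and pseudorandomness apply in turn.

In the fourth step, the attacker names $u^*$ in advance and requests keys for $f_1,\dots,f_J$. All these circuits vanish at $u^*$. Their total size is $2^{O(n)}$, which is within the security of the encryption scheme. Each of the four steps thus changes the probability by at most $2^{-n^{\delta_0}}$.

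In the final experiment the label of $u^*$ is independent of the learner's view, unless $u^*$ occurs in a training example. That has probability at most $2^{n^\delta-n^2}$. In the original experiment, then, the prediction is wrong with probability at least $1/2-o(n^{-2})$.

This holds for every $u^*\in B$, and $B$ has density at least $(1-\theta)^{\log n}$. Finally, $pk$ is sound except with probability $2^{1-n}$. Some sound $pk$ therefore gives the stated error. ∎

## 5 THE SEPARATION IS ALMOST OPTIMAL

Corollary 2(i) rules out a general running time of $(ns)^{(1/\epsilon)^{o(1)}}$ for boosting a constant advantage. Ordinary boosting comes close to this bound.

**Proposition 4** *If $\mathbf C$ has a polynomial-time learner with constant advantage $\gamma$ on samplable distributions, then it can be learned on them to error $\epsilon$ in time $(ns)^{(1/\epsilon)^{O(1)}}$.*

**Proof:** Repetition and testing give advantage $\gamma/2$ with high probability. Run the second filtering algorithm of [Fre92, Section 2] with advantage parameter $\gamma/4$. It has $O(\log(1/\epsilon))$ stages. It calls the weak learner only when the filter accepts with probability at least $1/\mathrm{poly}(1/\epsilon)$.

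Round the filter's probabilities, and stop it after $\mathrm{poly}(1/\epsilon)$ attempts. This changes the distribution of the stage by at most $\gamma/4$ in total variation, so enough advantage remains. The new distribution is sampled exactly by a circuit of size polynomial in $n$, $s$, $1/\epsilon$ and the sizes of the earlier hypotheses.

The size bound is thus raised to a constant power at each stage. The total time is $(ns/\epsilon)^{2^{O(\log(1/\epsilon))}}$. ∎

In particular, no class separates two constant error rates below $1/2$. Next we show that some circuit lower bound is needed in addition to cryptography.

**Proposition 5** *Suppose that pseudorandom generators secure against polynomial-size circuits exist, and that for some fixed $b$ every language in P has circuits of size $O(n^b)$. Then constant advantage on samplable distributions implies strong learning on them.*

**Proof:** Let $v=\mathrm{poly}(n,s,1/\epsilon)$ bound $n$, $1/\epsilon$ and the description lengths of the concept and the sampler. Run the preceding algorithm with advantage parameter $\gamma/8$, but give the weak learner the same size bound $v^{b'}$ at every stage. This takes polynomial time.

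For the analysis, suppose that all random bits of each stage, including those that generate its examples, are expanded from a fresh $v$-bit seed. Each output bit of a stage's sampler is then a polynomial-time function of the concept, the original sampler, the earlier seeds and the sampler's own random bits. These inputs have length $v^{O(1)}$, with an exponent independent of $b'$. The sampler therefore has circuits of size $v^{O(b)}$, which is at most $v^{b'}$ for a suitable $b'$ and large $v$.

Given the earlier seeds, the stage would thus succeed with high probability on truly random bits. Its success depends on the accuracy of its hypothesis and of its estimate of the acceptance rate. A polynomial-size circuit can check both by sampling, up to constant-factor slack. Hence the stage also succeeds on pseudorandom bits, and the whole pseudorandom run reaches error $O(\epsilon)$.

The final error can be checked by sampling as well. So the truly random run also reaches error $O(\epsilon)$. ∎

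Deriving Corollary 2(i) from (C) alone would therefore show that (C) implies circuit lower bounds for P of every polynomial size. We know of no such implication.

## 6 WEAK LEARNING WHERE TWO CONCEPTS DISAGREE

From here on we count only examples, and the strong learner knows the target distribution $D$. For Boolean concepts $c,c'$, let $D_{c,c'}$ be $D$ conditioned on $c(x)\neq c'(x)$. These are the distributions used in query by committee [SOS92]. Each depends on just two concepts, however many stages boosting would need.

**Theorem 6** *Suppose that a learner using $m\ge1$ examples has expected error at most $1/2-\gamma$ for target $c$ under $D_{c,c'}$, whenever $c,c'\in\mathbf C$ and $D(c\ne c')\ge\epsilon$. The learner is not told the pair. Then $\mathbf C$ can be learned on $D$ to expected error $O(\epsilon)$ from*
$$O\!\left(\frac{m\ln^3(2/\epsilon)}{\gamma^2\epsilon}\right)$$
*examples.*

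Up to logarithms, this is the bound that [Fre92] obtains from a weak learner for all distributions. The factor $m/\gamma^2$ also matches, up to logarithms, the lower bound of [BHKT24] for smooth distributions. The choice of prior in the proof is in the spirit of correlation rounding [RT12].

**Proof:** Put $\Lambda=\ln(2/\epsilon)$ and $\beta=\gamma^2/(m\Lambda(\Lambda+3))$. We show that every set of $N$ concepts at pairwise distance at least $\epsilon$ has $\ln N<4\Lambda/\beta$. A maximal such set is an $\epsilon$-cover, and minimizing empirical error over it gives the theorem [BI91].

Suppose that $\ln N\ge4\Lambda/\beta$. For a distribution $\mu$ on these concepts, let $\mathrm{Ent}(\mu)$ be its entropy in nats. Let $H(\mu)$ be the average over $x\sim D$ of the entropy of $c(x)$ for $c\sim\mu$. Choose $\mu$ to minimize
$$(H(\mu)+\epsilon)\,e^{-\beta\,\mathrm{Ent}(\mu)}.$$
Comparison with the uniform distribution gives $\mathrm{Ent}(\mu)\ge\ln N-\Lambda/\beta\ge\frac34\ln N$. No concept has probability above $1/2$, since that would force $\mathrm{Ent}(\mu)\le\ln2+\frac12\ln N<\frac34\ln N$.

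Draw $c,c'$ independently from $\mu$, and set
$$p(x)=\Pr[c(x)=1],\qquad V=\mathbb E\,D(c\ne c')=\mathbb E_x\,2p(1-p).$$
Then $\epsilon/2\le V\le1/2$. Since $\min(p,1-p)\le2p(1-p)$, concavity of entropy gives $H(\mu)\le V\ln(e/V)$. Hence $H(\mu)+\epsilon\le V(\Lambda+3)$.

Let $S$ be any random variable jointly distributed with $c$, and let $\nu$ be the posterior of $c$ given $S$. Minimality of $\mu$ and $e^z\ge1+z$ give
$$H(\nu)+\epsilon\ge(H(\mu)+\epsilon)\big(1+\beta\,\mathrm{Ent}(\nu)-\beta\,\mathrm{Ent}(\mu)\big).$$
Averaging over $S$ yields
$$\mathbb E_x\,I(c(x);S)\le\beta V(\Lambda+3)\,I(c;S). \tag{4}$$

Let $p_S(x)=\Pr[c(x)=1\mid S]$. Let $T(x)$ be the total variation distance between the laws of $S$ given $c(x)=1$ and given $c(x)=0$. Bayes' rule gives $\mathbb E_S|p_S-p|=2p(1-p)T$. Pinsker's inequality gives $I(c(x);S)\ge2p(1-p)T^2$. By Cauchy–Schwarz and (4),
$$\mathbb E_{x,S}|p_S-p|\le V\sqrt{\beta(\Lambda+3)\,I(c;S)}. \tag{5}$$
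The same holds for $c'$, whose posterior probabilities we call $p'_S$.

Now let $S$ consist of $m$ examples from $D_{c,c'}$ labeled by $c$. If $c=c'$, use $m$ randomly labeled examples from $D$ instead. In either case $S$ has density at most $(2/\epsilon)^m$ relative to the latter law. Since $c$ and $c'$ are independent,
$$I(c;S)+I(c';S)\le I(c,c';S)\le m\Lambda.$$

Let $h$ be the weak hypothesis trained on $S$. Multiply the weak learning guarantee by $D(c\neq c')$, average over the pair, and apply (5):
$$2\gamma V\le\mathbb E\big[(2h(x)-1)(c(x)-c'(x))\big]\le\mathbb E|p_S-p'_S|\le V\sqrt{2\beta(\Lambda+3)m\Lambda}=\sqrt2\,\gamma V.$$
This is impossible because $V>0$. ∎

## 7 FAMILIES CLOSED UNDER MIXTURES

The family in Theorem 6 depends on the class. We now consider families that must serve all classes.

Let $D$ be a nonatomic distribution on a standard Borel space. Let $\mathcal F$ be a nonempty family of distributions that are absolutely continuous with respect to $D$, and suppose it is closed under finite mixtures. Define
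$$\rho=\inf_{E:\,D(E)>0}\ \sup_{Q\in\mathcal F}Q(E).$$
Weak learning on $\mathcal F$ suffices for strong learning on $D$ when the weak error is below $\rho/2$, and does not suffice when it is above $\rho/2$.

**Theorem 7** *(a) Let $\rho>0$. If a class is learnable on $\mathcal F$ from $m\ge1$ examples with expected error at most $\rho(1/2-\gamma)$, then it is learnable on $D$ to expected error $\epsilon$ from $O(m/(\gamma^2\epsilon))$ examples.*

*(b) For every $\epsilon_0>\rho/2$, some class is learnable on $\mathcal F$ with expected error at most $\epsilon_0$ from no examples, but is not strongly learnable on $D$.*

**Proof:** (a) Put $k=\lceil m/\gamma^2\rceil$. Take a countable subclass $\mathbf C'$ that is dense in $L_1(D)$. Remove from the domain every null cell of every partition generated by finitely many concepts of $\mathbf C'$. The removed set is null. We claim that $\mathbf C'$ shatters no $k$ of the remaining points.

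If it did, there would be disjoint sets $E_1,\dots,E_k$ of positive measure and, for each $y\in\{0,1\}^k$, a concept $c_y$ equal to $y_i$ on $E_i$. For $0<\rho'<\rho$, choose $Q_i\in\mathcal F$ with $Q_i(E_i)\ge\rho'$. Their average $Q$ lies in $\mathcal F$.

Let $\bar h_i$ be the mean of a hypothesis $h$ under $Q_i$ conditioned on $E_i$. The error of $h$ for $c_y$ under $Q$ is at least
$$\frac{\rho'}k\sum_{i=1}^k|y_i-\bar h_i|.$$
Fix the unlabeled sample and the learner's coins. At most $2^m$ hypotheses remain possible. For each of them and uniform $y$, the summands are independent, lie in $[0,1]$ and have mean $1/2$. Hoeffding's maximal inequality bounds the expected error from below by
$$\rho'\left(\frac12-\sqrt{\frac{m\ln2}{2k}}\right)\ge\rho'\left(\frac12-0.6\gamma\right).$$
This is a contradiction when $\rho'$ is close to $\rho$.

Every target is an almost-everywhere limit of concepts in $\mathbf C'$. So almost every finite sample is consistent with $\mathbf C'$. The one-inclusion algorithm [HLW94] for $\mathbf C'$ then has expected error at most $k/(M+1)$ from $M$ examples.

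(b) Choose $E$ with $D(E)>0$ and $Q(E)\le2\epsilon_0$ for all $Q\in\mathcal F$. Take the class of all measurable subsets of $E$. Predicting 0 outside $E$ and a fair coin inside it has expected error at most $\epsilon_0$ on $\mathcal F$.

For any sample size, split $E$ into sufficiently many cells of equal measure and label the cells at random. Every learner then has expected error at least $D(E)/4$ on $D$. ∎

## 8 SUMMARY AND OPEN PROBLEMS

The answer to Freund's question depends on the resource being counted. For sample size, distributions defined by two concepts are nearly as useful as all distributions. For polynomial time, under (H) and (C), all efficiently samplable distributions together are not enough.

The hard distribution in Theorem 1 depends on the public key. We do not know whether it can be replaced by the uniform distribution, or whether one-way functions can replace (C). It is also open whether a familiar concept class exhibits the separation. Finally, Theorem 7 covers only families closed under mixtures and leaves the case of weak error exactly $\rho/2$ undecided. A characterization of arbitrary families remains open.
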